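# A Width Lower Bound for Learning Sparse Polynomials with Randomly Initialized Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden units gradient descent needs to learn a sparse polynomial. Andoni, Panigrahy, Valiant and Zhang showed that $n^{O(d)}$ random units suffice for any degree-$d$ polynomial in $n$ variables, and asked whether $(nk\cdot d^d)^{O(1)}$ suffice when it has only $k$ monomials. We give a negative answer for several two-layer polynomial networks. The output weights start at zero, and the hidden weights are independent, either real Gaussian or uniform on a complex circle. Inputs are uniform on the torus, or Gaussian with Hermite units.

For each fixed large even $d$, we construct a unit-norm polynomial with $O(n^5)$ monomials on which, with high probability, a network with at most $n^{d/80-3}$ units has output of norm at most $n^{-d/3}$ *forever*, even with exact gradients. First, this holds for gradient flow with the activation $z^d$, at every initialization scale, even with adaptive learning rates and weight decay for each unit. Secondly, it holds for gradient flow with the truncated exponential, if the initial scale is at least $n^{-0.48}$. Thirdly, it holds for small-step gradient descent with the normalized activation $z^d$ at scale $n^{-1/2}$. The exponential activation, and its truncation at scale $n^{-1/2}$, remain open.

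## 1. Introduction

A basic question about neural networks is how the size needed to *learn* a function compares with the size needed to *represent* it. Extra hidden units are known to help gradient descent. One would like to know whether polynomially many extra units are always enough.

Andoni et al. (2014b) proposed sparse polynomials as a test case. They considered networks $g(x)=\sum_{i=1}^m\alpha_i\phi(w_i\cdot x)$, with $\phi$ the exponential or its truncation, the $\alpha_i$ initially zero, and the $w_i$ random and complex. They proved that gradient descent learns every degree-$d$ polynomial with $m=n^{O(d)}$ units, and that complex weights help a large network escape local minima. They then asked whether a polynomial with $k$ monomials can be learned with $(nk\cdot d^d)^{O(1)}$ units in comparable time. Networks of that size represent such polynomials, another algorithm learns them efficiently (Andoni et al., 2014a), and experiments in degrees two and three were encouraging.

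Much is now known about the *time* in this question. Gradient methods of limited precision obey statistical query bounds (Vempala & Wilmes, 2019; Goel et al., 2020; Damian et al., 2022). Stochastic gradient descent is slow to detect targets with no low-degree part (Ben Arous et al., 2021; Barzilai & Shamir, 2026). These results allow a small network with exact gradients to succeed eventually. Indeed, suitably modified training learns a single monomial with few units (Abbe et al., 2023).

In this work, we show that for polynomial activations the *width* can itself be the obstacle, however long one trains.

**Learning sparse polynomials.** For fixed even $d\ge240$ we construct a target with $O(n^5)$ monomials, which $O(n^5)$ units compute exactly. A randomly initialized network with at most $n^{d/80-3}$ units never fits more than a vanishing fraction of it. Theorem 3.1 proves this for $z^d$ at any initialization scale. It also covers the truncated exponential when the initial weights are at least $n^{0.02}$ times larger than those of Andoni et al. (2014b). In these settings, no width of the form $h(d)\cdot(nk)^{O(1)}$ suffices, for any function $h$. For $z^d$ with their initialization, $n^{2d}$ units do suffice (Proposition 6.1), so the required width is $n^{\Theta(d)}$.

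**Complex weights and fresh units.** For $z^d$, the lower bound survives several standard remedies for local minima. The weights may be complex. Each unit may have its own learning rates and weight decay, chosen with full knowledge of the target. Units may be inserted one at a time, discarded, and replaced by fresh ones, provided $m$ counts every unit ever drawn.

The reason is that a sparse polynomial can imitate a dense one on all vectors whose coordinates are small. A random unit begins at such a vector, so it responds to a dense polynomial of our choosing. We choose one that keeps its coordinates small and keeps different units nearly orthogonal.

**Earlier work.** With the activation $z^d$, the problem is essentially overparameterized tensor decomposition. Wang et al. (2020) showed that lazy training needs $\Omega(n^{d-1})$ components, and that a modified gradient method with reinitialization needs only $r^{O(d)}\log n$ for rank $r$. We obtain a lower bound of $r^{\Omega(d)}$ for dynamics in which the weights move far from their initial values.

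The closest mechanism appears in Wu & Zhou (2023). They showed that power iteration on a random overcomplete tensor stays near its random starting point for polynomially many steps. We need a trap that is permanent and that holds many interacting units at once.

Bad local minima and permanent failure are known in other real-valued models (Safran & Shamir, 2018; Holzmüller & Steinwart, 2022; Arjevani et al., 2025). On the positive side, complex quadratic networks of width at least $n$ have no spurious local minima (Liu, 2021), and polynomial width suffices for certain orthogonal multi-index targets (Zhou et al., 2026).

## 2. Preliminaries

We write $|w|$ for the Euclidean norm, $w\cdot v=\sum_lw_lv_l$, and $\nabla$ for the holomorphic gradient. The distribution $\mathbb C(\sigma)$ is uniform on the circle of radius $\sigma$, and $\mathbf N(\sigma^2)$ is the centered real Gaussian.

The degree and activation are fixed, and $n$ is large. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le(\log n)^CB$, where $C$ depends only on the degree and activation. In particular, no hidden factor depends on time. For vectors, $\tilde O$ is meant coordinatewise.

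**Neural networks.** Let $\phi(z)=\sum_{\ell\le d}a_\ell z^\ell$ have real coefficients, with $a_d\neq0$. We use two input models from Andoni et al. (2014b). In both, a hidden unit is $\phi^w=\sum_Jc_Jw^JH_J$, where the $H_J$ are orthonormal polynomials.

- In the *torus model*, $x\sim\mathbb C(1)^n$ and $\phi^w(x)=\phi(w\cdot x)$. Thus $H_J=x^J$ and $c_J=a_{|J|}|J|!/J!$.
- In the *Gaussian model*, $x\sim\mathbf N(1)^n$, and each $x^J$ in $\phi(w\cdot x)$ is replaced by the corresponding monic Hermite polynomial. Thus $H_J$ is a normalized Hermite polynomial and $c_J=a_{|J|}|J|!/\sqrt{J!}$.

Each $H_J$ has at most $2^d$ monomials. The network is $g=\sum_{i=1}^m\alpha_i\phi^{w_i}$. For a target $f$, define
$$F(w)=\langle\phi^w,f\rangle,\qquad K(w,v)=\langle\phi^w,\phi^v\rangle=\sum_\ell K_\ell(w,v),$$
where $K_\ell(w,v)=\sum_{|J|=\ell}c_J^2w^J\bar v^J$. Gradients of $K$ refer to its first argument. The multinomial theorem gives
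$$a_\ell^2|w|^{2\ell}\le K_\ell(w,w)\le \ell!\,a_\ell^2|w|^{2\ell}.\tag{2.1}$$

**Learning.** Initially $\alpha_i=0$. The $w_i$ are drawn independently from $\mathbb C(\sigma)^n$ (the *complex case*) or $\mathbf N(\sigma^2)^n$ (the *real case*). The loss is $L=\|f-g\|^2$. Put
$$B(w)=\langle\phi^w,f-g\rangle=F(w)-\sum_j\bar\alpha_jK(w,w_j).$$
We consider solutions of
$$\dot\alpha_i=\lambda_i\overline{B(w_i)}-\rho_i\alpha_i,\qquad \dot w_i=\lambda_i'\,\bar\alpha_i\overline{\nabla B(w_i)}-\rho_i'w_i.\tag{2.2}$$
*Gradient flow* on $L$ is the case $\lambda_i=\lambda_i'=1$ and $\rho_i=\rho_i'=0$. *Gradient descent* is its Euler discretization with step $\lambda$.

A *schedule* is any choice of real, measurable, locally bounded functions of time with
$$\lambda_i,\lambda_i'\ge0,\qquad \rho_i+d\rho_i'\ge0.$$
A schedule may also reset any $\alpha_i$ to zero at isolated times. It may depend on $f$ and on the initialization. Schedules include layerwise training, weight decay, and the insertion and deletion of units.

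## 3. Sparse Polynomials That Need Large Networks

In this section we state the main result, construct the target, and collect the properties of the initialization that we need.

**Theorem 3.1 (Width lower bound).** *Fix an even $d\ge240$, a real polynomial activation $\phi$ of degree $d$, and one of the two input models. For every sufficiently large power of two $n$, there is a unit-norm real combination $f$ of at most $n^5$ polynomials $H_J$, with $|J|=d$, that has the following properties.*

*A network with $(d+1)2^dn^5$ units computes $f$ exactly. However, if $m\le n^{d/80-3}$, then with probability at least $1-1/n$ over the real or complex initialization,*
$$\|g\|\le n^{-d/3}\quad\text{at all times}$$
*in each of these cases:*

*(a) $\phi(z)=a_dz^d$, the scale $\sigma>0$ is arbitrary, and training follows any schedule;*

*(b) $a_{d-1}\ne0$, $\sigma\ge n^{-0.48}$, and training follows gradient flow;*

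*(c) $\phi(z)=z^d/\sqrt{d!}$, $\sigma=1/\sqrt n$, and training follows gradient descent with $\lambda\le1/(4m)$.*

Case (b) includes the truncated exponential $\sum_{\ell\le d}z^\ell/\ell!$. In the Gaussian model with $\phi=z^d/\sqrt{d!}$, the loss is the squared Frobenius distance from $\sum_i\alpha_iw_i^{\otimes d}$ to a tensor of rank $O(n^5)$.

The proof has two steps. Section 4 shows that a vector which approximately ascends $|F|$ stays spread out and remembers its starting point. Section 5 shows that this memory keeps the units nearly orthogonal, so that each unit does approximately ascend $|F|$.

### 3.1. The target

Set
$$p=d/2,\qquad \epsilon=n^{-1/10},\qquad \kappa=\epsilon^8,\qquad \delta=\epsilon^{1/4},\qquad \eta=n^{-0.95}.$$
Let $b$ be a power of two in $[\log^2n,2\log^2n)$, and let $N=n/(2b)$. Split the coordinates of $z\in\mathbb C^n$ into $b$ *blocks*. Each block consists of two *groups* $u,y\in\mathbb C^N$. Writing $\operatorname{avg}$ for the average over a group, define in each block
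$$s=\operatorname{avg}|u_l|^2,\qquad q=\operatorname{avg}u_l^2,\qquad \nu=\operatorname{avg}u_l^4,\qquad \mu=\operatorname{avg}y_l^{d-2}.$$
The dense polynomial that we imitate is
$$\Phi(z)=\sum_{\text{blocks}}\left(q^p+\epsilon q\mu-\kappa q^{p-2}\nu\right).$$
It is homogeneous of degree $d$. The first term draws $u$ toward a multiple of a real vector. The second starts this motion when the phases are random and $q$ is tiny. The third prevents $u$ from concentrating on a few coordinates.

Write $V_\Phi=N\overline{\nabla\Phi}$, and similarly for other polynomials. The $u$ and $y$ coordinates of $V_\Phi$ are, respectively,
$$2\,\overline{\big(pq^{p-1}+\epsilon\mu-\kappa(p-2)q^{p-3}\nu\big)}\,\bar u_l-4\kappa\bar q^{\,p-2}\bar u_l^3,\qquad (d-2)\epsilon\bar q\,\bar y_l^{\,d-3}.\tag{3.1}$$

We sparsify $\Phi$ by Maurey's sampling argument, as used in Barron (1993).

**Lemma 3.2.** *There is a real homogeneous polynomial $P$ of degree $d$, with at most $n^5$ monomials, such that for all $z$,*
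$$|P(z)|\le3b\|z\|_\infty^d,\qquad |P(z)-\Phi(z)|\lesssim n^{-2}\|z\|_\infty^d,\qquad \|V_P(z)-V_\Phi(z)\|_\infty\lesssim n^{-1}\|z\|_\infty^{d-1}.$$

*Proof.* The absolute coefficients of $\Phi$ have sum $S\le3b$. Sample $n^5$ signed monomials with probabilities proportional to these coefficients, and let $P$ be $S$ times their average. The first bound is immediate.

On the polydisc of radius 2, both polynomials are $O(b)$-Lipschitz for $\|\cdot\|_\infty$. This polydisc has an $n^{-2}$-net of size $e^{O(n\log n)}$. By Hoeffding's inequality, with positive probability
$$|P-\Phi|=O\big(b\sqrt{n\log n/n^5}\big)\lesssim n^{-2}$$
throughout it. Cauchy's estimate bounds the partial derivatives on the unit polydisc, and homogeneity completes the proof. □

Write $P=\sum_JP_Jz^J$, and define
$$f=\gamma\sum_J\frac{P_J}{c_J}H_J,$$
with $\gamma>0$ chosen so that $\|f\|=1$. Then $F=\gamma P$. Since $P(1,\dots,1)\ge1$, Cauchy–Schwarz gives $\sum_JP_J^2\ge n^{-5}$. Hence
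$$\Gamma:=\gamma n^{-d/2}=O(n^{5/2-d/2}).\tag{3.2}$$

The degree-$d$ part of $\phi^w$ is a linear combination of the units $\phi^{tw}$, $t=0,\dots,d$. By polarization, each coefficient of a degree-$d$ form is a combination of its values at $2^d$ real points. So each $H_J$ with $|J|=d$ needs at most $(d+1)2^d$ units. This proves the representation claim.

### 3.2. Random initialization

For each unit, let $z^0=w(0)/\sigma$.

**Lemma 3.3.** *If $m\le n^{d/80-3}$, then with probability at least $1-1/n$ the following hold for every unit.*

*(T1) $\|z^0\|_\infty\le\log n$, and the mean squared modulus of each group is within $\epsilon^4$ of 1. In the complex case, $|q|\le\epsilon^4$ in every block.*

*(T2) In each block, for all $h\ge0$ and $|\zeta|=1$, the fraction of $l$ with $|\mathrm{Re}(\zeta u_l^0)|\le h$ is at most $h+\epsilon^4$. In the real case we require this only for $\zeta=1$.*

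*(T3) In the complex case, for every $|\zeta|=1$, some block of $\zeta z^0$ has $|q|,|\mu|\ge\epsilon^5$ and $|\arg q|,|\arg\mu|\le1/(2d)$.*

*(T4) $|P(z^0)|\ge n^{-3}/m$.*

*(T5) For any other unit's starting point $z'^0$, all but $\tilde O(\epsilon n)$ coordinates can be split into pairs $\{l,l'\}$, each inside one group, with $|z^0_l-z^0_{l'}|\le\epsilon$ and $|z'^0_l+z'^0_{l'}|\le\epsilon$.*

*Proof.* Each of (T1), (T2), (T3) and (T5) will fail with superpolynomially small probability, which allows a union bound over units.

Property (T1) is standard concentration. Each strip in (T2) has probability at most $h$, and the Vapnik–Chervonenkis inequality applies to strips in the plane.

For (T3), take a net of values of $\zeta$ with angular spacing $1/(4d^2)$. In each block, $\sqrt N(q,\mu)$ converges to a pair of independent complex Gaussians. So, for each net point, a block has $|q|,|\mu|\ge N^{-1/2}\ge\epsilon^5$ and both arguments within $1/(4d)$ with constant probability. All $b$ blocks fail with probability $e^{-\Omega(b)}$.

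For (T5), cover the possible coordinate values by $\tilde O(\epsilon^{-2})$ grid cells of diameter at most $\epsilon$, using intervals in the real case. Choose the grid so that negation pairs up the cells. Fix a group and two cells $Q,Q'$. By symmetry and Hoeffding's inequality, the numbers of $l$ with $(z_l^0,z_l'^0)$ in $Q\times Q'$ and in $Q\times(-Q')$ differ by $\tilde O(\sqrt n)$. Matching these indices leaves $\tilde O(\epsilon^{-4}\sqrt n)=\tilde O(\epsilon n)$ unmatched in total.

In the real case, (T1) gives $P(z^0)=(1+o(1))b$, and hence (T4). In the complex case, condition on all the $u$ groups and choose a block with $|q|\ge\epsilon^5$, which exists except with probability $e^{-\Omega(b)}$. Condition further on everything but one coordinate $y_l=e^{i\theta}$ of that block.

By (3.1) and Lemma 3.2, the curve $\theta\mapsto P$ has speed at least $n^{-1.6}$. Its real and imaginary parts each have at most $2d$ monotone pieces, so its length inside a disc of radius $h$ is at most $8dh$. Taking $h=n^{-3}/m$, we see that (T4) fails for some unit with probability $O(n^{-1.4})$. □

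From now on we assume (T1)–(T5). The rest of the proof is deterministic.

Call two coordinates of one group *twins* if $|z_l^0\mp z_{l'}^0|\le\epsilon$ for one of the two signs. Their *gap* in a vector $z$ is $|z_l\mp z_{l'}|$, with the same sign. We call $z\ne0$ *tame* with respect to $z^0$ if:

1. $\|z\|_\infty\lesssim|z|/\sqrt n$; and
2. outside a set of at most $2\delta n$ coordinates, all twins have gap $\tilde O(\delta|z|/\sqrt n)$.

The hidden factors are those supplied by Theorem 4.1 below. Tameness is invariant under multiplication by nonzero complex scalars.

**Observation 3.4.** *If $z,z'$ are tame with respect to the starting points of two different units, then $|z\cdot\bar z'|\lesssim\delta|z||z'|$.*

*Proof.* A pair from (T5) contributes $(z_l-z_{l'})\bar z'_l+z_{l'}(\bar z'_l+\bar z'_{l'})$. This is $\tilde O(\delta|z||z'|/n)$ unless the pair meets an exceptional set. The remaining $\tilde O(\delta n)$ coordinates contribute $\tilde O(|z||z'|/n)$ each. □

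## 4. Dynamics of One Hidden Unit

In this section we analyze approximate ascent of $|P|$, allowing adversarial errors. Call a Lipschitz path $z(\tau)$, $0\le\tau\le T$, *admissible* if $P(z)\neq0$ along it and, almost everywhere,
$$\dot z=\frac{P}{|P|}V_P+e,\qquad |e|\le\eta|V_P|,\qquad \|e\|_\infty\le\eta\|V_P\|_\infty.$$
Along such a path,
$$\frac{\dot P}{P}=\frac{|V_P|^2}{N|P|}(1+\vartheta)\qquad\text{for some complex }|\vartheta|\le\eta.\tag{4.1}$$
In particular, $|P|$ is nondecreasing. Define the *level* of $z$ to be $|P(z)|/|z|^d$. A tame vector has level $\tilde O(n^{-d/2})$.

**Theorem 4.1.** *Every point of an admissible path starting at $z^0$ is tame with respect to $z^0$. Moreover, the level at any time is $\gtrsim$ the level at every earlier time.*

We first show that a complex starting point stays tame until, after rescaling, it reaches the following state.

**Entry condition.** In each block,
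$$u_l=\omega\big(c_0\xi_l+\tilde O(\epsilon)\big),\qquad \xi_l=\mathrm{Re}(\zeta u_l^0),$$
where $\omega^d=1$, $|\zeta|=1$ and $c_0\in[0,2]$ depend on the block. Some block has $c_0\ge1/2$. Also $\|y\|_\infty\le\log n$, and twins in the $y$ groups have gap $\tilde O(\epsilon)$.

We then show that the path is trapped from that time on. In the real case the entry condition holds at time zero, with $\omega=\zeta=c_0=1$.

### 4.1. From random phases to nearly real blocks

Multiply the path by a constant of modulus one so that $P(z^0)>0$. This preserves admissibility, (T1)–(T4) and the twin relation. Let $R$ be the largest value of $\sqrt s$ over the blocks. We follow the path until $R$ first equals $1/\epsilon$, or until it ends.

In each block put $c=2\overline{(pq^{p-1}+\epsilon\mu)}$. Let $M(\tau)$ be the solution operator of the real-linear equation $\dot v=c\bar v$ on $\mathbb C=\mathbb R^2$. This equation has trace zero, so $\det M=1$ and $\|M^{-1}\|=\|M\|$.

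We argue by continuity. Assume that, so far, in every block
$$\|M\|\le3/\epsilon,\qquad \tfrac12\le|y_l|\le2,\qquad \int_0^\tau\|z\|_\infty^{d-1}\le\epsilon^{-3/2}.\tag{4.2}$$
We will strictly improve all three bounds.

Since $\|z\|_\infty\le n$, property (T4) gives $\log|P(z)/P(z^0)|=O(\log n)$. By (4.1), $|\arg P|\lesssim\eta$. Treating the $\kappa$ terms of (3.1) as errors, we obtain
$$\dot u_l=c\bar u_l+e_l,\qquad \dot y_l=(d-2)\epsilon\bar q\,\bar y_l^{\,d-3}+e_l.\tag{4.3}$$
The new error vector satisfies $\|e\|_\infty\lesssim\kappa\|z\|_\infty^{d-1}$, and so $\int\|e\|_\infty\lesssim\epsilon^{6.5}$.

**The shape of a block.** Variation of constants gives $u_l=M\tilde u_l$, with $|\tilde u_l-u_l^0|\lesssim\epsilon^{5.5}$. By (T1), the real $2\times2$ second-moment matrix of $\tilde u$ is $\frac12I+o(1)$. The corresponding matrix for $u$ has the same determinant, and that determinant equals $(s^2-|q|^2)/4$. Therefore
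$$0.9\le s\le|q|+2,\qquad 0.9\sqrt s\le\|M\|\le1.5\sqrt s,\qquad \|u\|_\infty\le2\sqrt s.\tag{4.4}$$
This improves the first bound in (4.2) and gives $\|z\|_\infty\le3R$. From (4.3) we also get
$$\dot q=4s\,\overline{(pq^{p-1}+\epsilon\mu)}+e_q,\qquad \dot\mu=C\epsilon\bar q+e_\mu.\tag{4.5}$$
Here $C=(d-2)^2\operatorname{avg}|y_l|^{2d-6}$ lies between two positive constants, and $\int(|e_q|+|e_\mu|)\lesssim\epsilon^{5.5}$.

**Blocks that take off.** Let $q_0=\log^{-2}n$. A block *takes off* at the first time $\tau_1$ when $|q|=q_0$. Whenever $|q|\ge q_0/2$,
$$\frac{d}{d\tau}q^p=4sp^2|q|^{2p-2}\big(1+\tilde O(\epsilon)\big)+pq^{p-1}e_q.$$
Integrate this from the last time before $\tau_1$ at which $|q|=q_0/2$. The initial value has modulus $2^{-p}q_0^p$. The main term has argument $\tilde O(\epsilon)$, and the error is $o(q_0^p)$. Hence $h=\arg q^p$ satisfies $|h(\tau_1)|\le1/4$.

Put $\rho=4ps|q|^{p-2}$ and $G=\int_{\tau_1}^\tau\rho$. As long as $|q|\ge q_0/2$ and $|h|\le1/2$, we have
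$$\dot q/q=\rho\big(e^{-ih}+\tilde O(\epsilon)\big)+e_q/q.$$
Taking real and imaginary parts and integrating gives
$$0.8G-o(1)\le\log(|q|/q_0)\le2G+o(1),\qquad |h|\le\tfrac14e^{-2G}+\tilde O(\epsilon).$$
So both conditions persist. Since $|q|\le\epsilon^{-2}$, we get $G=O(\log n)$. By (4.4), $|q|\gtrsim s$ after take-off. Consequently,
$$|h|\le\tfrac12,\qquad |h|\lesssim\frac1s+\epsilon,\qquad \int_{\tau_1}^\tau s^{p-1}\lesssim1.\tag{4.6}$$

**The stage is short.** Consider the block provided by (T3), and write $\theta=\arg q$, $\theta'=\arg\mu$. By (4.5),
$$\frac{\dot q}{q}=\rho e^{-ip\theta}+4s\epsilon\frac{|\mu|}{|q|}e^{-i(\theta+\theta')}+\frac{e_q}{q},\qquad \frac{\dot\mu}{\mu}=C\epsilon\frac{|q|}{|\mu|}e^{-i(\theta+\theta')}+\frac{e_\mu}{\mu}.$$
Suppose $|\theta|,|\theta'|\le1/d$ and $|q|,|\mu|\ge\epsilon^5/2$. Then the main terms increase both moduli and do not increase $\max(|\theta|,|\theta'|)$. The error terms have integral $\tilde O(\epsilon^{1/2})$. So these conditions persist, and
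$$\frac d{d\tau}(|q|+|\mu|)\ge\Omega(\epsilon)(|q|+|\mu|)-|e_q|-|e_\mu|.$$
It follows that $|q|+|\mu|\ge\epsilon^5e^{\Omega(\epsilon\tau)}$. The left side is $O(\epsilon^{-2})$, so $\tau=O(\epsilon^{-1}\log n)$.

**Improving the bounds.** Before take-off, a block has $|q|\le q_0$ and $s\le3$. Together with (4.6) and the bound on $\tau$, this gives, in every block,
$$\int\epsilon|q|=O(1/\log n),\qquad \int s^{(d-1)/2}\lesssim1/\epsilon.$$
Thus each $y_l$ moves by $o(1)$, and $\int\|z\|_\infty^{d-1}\lesssim1/\epsilon$. All of (4.2) is improved, so it holds throughout the stage.

Twins in a $u$ group have gap $O(\epsilon\|M\|)=O(\epsilon R)$. The main term for $y_l$ in (4.3) is odd in $y_l$ and $O(\epsilon|q|)$-Lipschitz. By Grönwall's inequality, twins in a $y$ group have gap $O(\epsilon)$. Since $|z|^2\ge NR^2$, the vector $z$ is tame.

We now check the level. If $R\ge10$, the largest block has $\mathrm{Re}\,q^p=\Omega(R^d)$ by (4.4) and (4.6). Every block has $\mathrm{Re}\,q^p\ge-q_0^p$, and the other terms of $P$ are $\tilde O(\epsilon R^d)$. So the level is $\gtrsim n^{-d/2}$, which dominates all earlier levels. If $R\le10$, then $|z|=O(\sqrt n)$, whereas $|z|=\Omega(\sqrt n)$ at all earlier times. The claim then follows from the monotonicity of $|P|$.

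**Reaching the entry condition.** Suppose $R=1/\epsilon$. The singular value decomposition of $M$ has the form
$$Mv=e^{i\psi}\big(\sigma_1\mathrm{Re}(\zeta v)+i\sigma_1^{-1}\mathrm{Im}(\zeta v)\big),\qquad \sigma_1=\|M\|.$$
Hence $u_l=e^{i\psi}\sigma_1\xi_l+O(1)$.

If $\sigma_1\ge10$, the block has taken off and $\arg q=2\psi+O(\sigma_1^{-2})$. By (4.6), $e^{i\psi}$ is then within $\tilde O(\sigma_1^{-2}+\epsilon)=\tilde O(1/\sigma_1)$ of a $d$-th root of unity $\omega$. If $\sigma_1<10$, take $\omega=1$. In either case, $u_l=\omega\sigma_1\xi_l+\tilde O(1)$. So $\epsilon z$ satisfies the entry condition with $c_0=\epsilon\sigma_1$.

### 4.2. The trap

Restart the clock at entry. Multiply the path by a time-dependent complex scalar so that $P(z)>0$ and $S=\sum_{\text{blocks}}s$ keeps its entry value, which lies in $[0.1,5b]$. The initial rotation is $\tilde O(\epsilon)$, so the entry condition still holds.

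In each block write $\bar\omega u=X+iY$ with $X,Y$ real, and put $U=\operatorname{avg}X_l^2$. We again argue by continuity, assuming
$$\|z\|_\infty\le\log^3n,\qquad \|Y\|_\infty\le\epsilon^{1/2}.\tag{4.7}$$
Then $P=\sum U^p+\tilde O(\epsilon^{1/2})\gtrsim1$. By homogeneity, a change of time turns the equation of the path into
$$\dot z=V_\Phi(z)-rz+\tilde O(\eta),\tag{4.8}$$
with $r$ real. The error includes the rotation, whose speed is $\tilde O(\eta)$ by (4.1).

Since $S$ is constant, $r=(d/S)\sum U^p+\tilde O(\epsilon^{1/2})$. Hence $r\ge4r_0$ for a time-independent number $r_0\gtrsim1$. Set
$$\mathcal E(\tau)=\epsilon e^{-r_0\tau}+\eta.$$

**The $y$ groups.** The $y$ term of (3.1) is odd and $\tilde O(\epsilon)$-Lipschitz in $y_l$, so the damping dominates it. Thus $\|y\|_\infty\le e^{-r_0\tau}\log n+\tilde O(\eta)$, and twins keep a gap of $\tilde O(\epsilon)$. In particular, $\epsilon|\mu|\lesssim\mathcal E$.

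**The imaginary parts.** Apart from the $\epsilon\mu$ term, the $u$ field in (3.1) commutes with multiplication by $\omega$ and is real on real vectors. Also
$$\bar\omega^2q=U-\operatorname{avg}Y_l^2+2i\operatorname{avg}(X_lY_l).$$
Taking imaginary parts in (4.8), we find
$$\dot Y=-(r+2pU^{p-1})Y-4p(p-1)U^{p-2}\operatorname{avg}(X_lY_l)\,X+\tilde O\big(\epsilon^{1/2}\|Y\|_\infty+\mathcal E\big).$$

Without its last term, this linear equation contracts the root mean square of $Y$ at rate at least $4r_0$. Inserting that decay into the equation for each coordinate shows that its solution operator over a time $t$ has $\ell_\infty$ norm $\tilde O(e^{-2r_0t})$.

Let $Z$ be the supremum so far of $\|Y\|_\infty/\mathcal E$. Variation of constants gives $Z\lesssim1+\epsilon^{1/2}Z$. Hence $\|Y\|_\infty\lesssim\mathcal E$, which improves the second bound in (4.7).

**The real parts.** We are left with
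$$\dot X_l=(r_1-r)X_l-4\kappa U^{p-2}X_l^3+\tilde O(\mathcal E),\tag{4.9}$$
where $r_1=2pU^{p-1}+\tilde O(\kappa)$ is common to the block. Define $U_0\gtrsim1$ by $2p(2U_0)^{p-1}=r_0$. Let $\tau_*$ be the first time, if any, at which the block has $U\le U_0$.

Before $\tau_*$, put $v=X/\sqrt U$ and $\hat\nu=\operatorname{avg}v_l^4\ge1$. Then
$$\dot v_l=4\kappa U^{p-1}(\hat\nu v_l-v_l^3)+\tilde O(\mathcal E).$$
In the time variable $t=\int4\kappa U^{p-1}d\tau$, this becomes
$$\frac{dv_l}{dt}=\hat\nu v_l-v_l^3+e_l'+e_l'',\qquad \|e'\|_\infty\lesssim\eta/\kappa\le\epsilon,\qquad \int\|e''\|_\infty\,dt\lesssim\epsilon.$$
Initially $v_l=\xi_l/\sqrt{\operatorname{avg}\xi_l^2}+\tilde O(\epsilon)$, and the denominator lies in $[0.7,1.01]$ by (T1). We draw three conclusions.

1. *Coordinates keep their signs.* Suppose $|\xi_l|\ge h$, where $\delta\le h\le1/2$. Initially $|v_l|\ge0.9h$. When $h/2\le|v_l|\le0.9h$, the outward drift is at least $3h/8$, which exceeds $|e_l'|$. The total effect of $e''$ is $o(h)$. Hence $v_l$ keeps its sign and $|v_l|\ge h/2$.

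2. *Coordinates stay small.* Apply the first conclusion with $h=1/5$. By (T2) and Markov's inequality, at least half of the coordinates have $0.01\le v_l^2\le4$. Whenever $v_*=\|v\|_\infty\ge3$, it follows that
$$v_*^2-\hat\nu=\operatorname{avg}\big[v_l^2(v_*^2-v_l^2)\big]\ge1/50.$$
The largest coordinate therefore drifts inward at a constant rate. Hence $v_*\le2\log n$ throughout.

3. *Twins stay together.* If $|\xi_l|\ge\delta$, then
$$\frac d{dt}v_l^{-2}=2-2\hat\nu v_l^{-2}+O\big(\delta^{-3}(|e'_l|+|e''_l|)\big).$$
This equation is affine in $v_l^{-2}$ and contracts at rate at least 2. For twins with $|\xi_l|,|\xi_{l'}|\ge\delta$, it gives $|v_l^{-2}-v_{l'}^{-2}|\lesssim\epsilon\delta^{-3}=\delta$. By the first two conclusions, their gap is $\tilde O(\delta)$. By (T2), at most a $2\delta$ fraction of the coordinates have $|\xi_l|<\delta$.

After $\tau_*$, and while $U\le2U_0$, the main term of (4.9) is an odd function of $X_l$ with derivative at most $-2r_0$. So $\sqrt U$, $\|X\|_\infty$ and all gaps exceed their values at $\tau_*$ by at most $\tilde O(\epsilon)$. In particular, $U\le2U_0$ persists.

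In all cases $\|X\|_\infty=O(\sqrt S\log n)=O(\log^2n)$. This improves the first bound in (4.7), so (4.7) holds forever. Since $|z|^2\ge NS\gtrsim n$, the vector $z$ is tame. Since $P\gtrsim1$ and $|z|\lesssim\sqrt n$, its level is $\gtrsim n^{-d/2}$. This proves Theorem 4.1. □

## 5. Dynamics of Many Hidden Units

In this section we prove that every unit follows an admissible path, up to scaling and a change of time. We start by bounding the interactions.

The polynomial $K_\ell(w,v)$ is symmetric and homogeneous of degree $\ell$ in the products $w_l\bar v_l$. It is therefore a polynomial in the power sums $\pi_j=\sum_l(w_l\bar v_l)^j$, with real coefficients independent of $n$. Separating the derivative through $\pi_1$, write
$$\nabla K(w,w)=r(w)\bar w+\Delta(w),\qquad r(w)\text{ real}.$$

**Lemma 5.1.** *Let $w,v$ be tame weights of two different units. Suppose that $\phi$ is a monomial, or that $|w|,|v|\ge\delta^{-1/2}$. Then*
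$$|K_\ell(w,v)|\lesssim(\delta|w||v|)^\ell,\qquad |K(w,v)|+|w||\nabla K(w,v)|\lesssim\delta^{d-1}|w|^d|v|^d,$$
*and $\|\Delta(w)\|_\infty\lesssim n^{-3/2}|w|^{2d-1}$.*

*Proof.* First take $|w|=|v|=1$. Observation 3.4 gives $|\pi_1|\lesssim\delta$. Tameness gives $|\pi_j|\lesssim n^{1-j}\le\delta^j$ for $j\ge2$, and $|\nabla\pi_j|\lesssim n^{1-j}\le\delta^{j-1}$ for $j\ge1$. Thus $|K_\ell|\lesssim\delta^\ell$ and $|\nabla K_\ell|\lesssim\delta^{\ell-1}$.

At $v=w$, each term of $\Delta_l$ contains a factor $w_l^{j-1}\bar w_l^j$ with $j\ge2$, which is $\tilde O(n^{-3/2})$. Now rescale and sum over $\ell$. Under either hypothesis, the bound for $\ell=d$ dominates. □

### 5.1. Continuous time

We prove cases (a) and (b) together. Let $W=\sigma\sqrt n$, and define
$$E_i(w)=\sum_{j\ne i}\bar\alpha_jK(w,w_j),\qquad A_i=|\alpha_i||w_i|^d,\qquad \Lambda_i=|F(w_i)|/|w_i|^d.$$
We drop the index $i$ when discussing one unit, and evaluate all functions at its weight. Assume that, so far, every unit has satisfied
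$$|E|+|w||\nabla E|<n^{-2}|F|,\qquad \sqrt n\,|\alpha||w|\,\|\Delta\|_\infty<n^{-0.97}|F|,\tag{5.1}$$
and, in case (b), $|w|>W/2$. These conditions hold initially. In case (b), $W/2\ge\delta^{-1/2}$, as Lemma 5.1 requires.

**The output weight has the right phase.** Put $D=\nabla E+\bar\alpha\Delta$. Equation (2.2) becomes
$$\dot\alpha=\lambda\overline{(F-E)}-r'\alpha,\qquad \dot w=\lambda'\bar\alpha\,\overline{(\nabla F-D)}-r''w,\tag{5.2}$$
with $r',r''$ real. Euler's identity gives $d|F|\le|w||\nabla F|$. Hence (5.1) implies $\|D\|_\infty\le n^{-0.97}|\nabla F|/\sqrt n$. So $D$ is at most $n^{-0.97}$ times as large as $\nabla F$, in both the Euclidean and the maximum norm.

The product $\beta=\alpha F$ satisfies
$$\dot\beta=\lambda F\,\overline{(F-E)}+\lambda'|\alpha|^2\,\nabla F\cdot\overline{(\nabla F-D)}-(r'+dr'')\beta.$$
The first two terms lie in the convex cone $|\arg|\le2n^{-0.97}$, and $\beta$ starts at zero. Thus $\beta$ stays in this cone. Whenever $\alpha\neq0$,
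$$\big|\bar\alpha/|\alpha|-F/|F|\big|\le2n^{-0.97}.\tag{5.3}$$

**The paths are admissible.** A positive integrating factor removes the term $r''w$ from (5.2). Since $F=\gamma P$ is homogeneous, (5.3) shows that the remaining velocity is a nonnegative multiple of $(P/|P|)V_P+e$. Here $e$ has relative size at most $4n^{-0.97}<\eta$ in both norms. After a change of time, this is an admissible path from $z^0$.

By Theorem 4.1 and (T4), every $w_i$ is tame, and
$$\Gamma n^{-3}/m\lesssim\Lambda_i\lesssim\Gamma,\qquad \max_{t'\le t}\Lambda_i(t')\lesssim\Lambda_i(t).\tag{5.4}$$

**The units stay small.** When $\alpha\ne0$,
$$\frac d{dt}\log A=\lambda\frac{\mathrm{Re}(\alpha B)}{|\alpha|^2}+d\lambda'\frac{\mathrm{Re}(\alpha\,w\cdot\nabla B)}{|w|^2}-(\rho+d\rho').$$
By (2.1) and (5.1), both numerators are at most $A(2d\Lambda-a_d^2A)$. So $A$ cannot increase when it exceeds $2d\Lambda/a_d^2$. By (5.4),
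$$A_i\lesssim\Lambda_i\lesssim\Gamma.\tag{5.5}$$

**Improving the bounds.** The assumption on $m$ gives $m^2\delta^{d-1}\le n^{-5.9}$. Lemma 5.1, (5.4) and (5.5) now yield
$$|E|+|w||\nabla E|\lesssim m\Gamma\delta^{d-1}|w|^d\lesssim n^{-2.9}|F|,\qquad \sqrt n\,|\alpha||w|\,\|\Delta\|_\infty\lesssim|F|/n.$$
Both inequalities in (5.1) are improved by a power of $n$. Also, $F$ cannot vanish in finite time, since $|P|$ is nondecreasing on an admissible path and the integrating factor is positive. Resetting an output weight to zero preserves the cone condition and (5.5).

In case (a), therefore, (5.1) holds for the entire run. By (2.1), (5.5) and (3.2),
$$\|g\|\le\sum_iO(A_i)\lesssim m\Gamma=O(n^{d/80-d/2}),$$
which is less than $n^{-d/3}$. This proves (a). Case (b) follows in the same way once we improve the bound $|w_i|>W/2$.

### 5.2. Extension to other polynomial activations

For a monomial activation, gradient flow conserves $|w|^2-d|\alpha|^2$. This is the familiar balancing law (cf. Du et al., 2018). In general,
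$$\frac d{dt}\big(|w_i|^2-d|\alpha_i|^2\big)=2\sum_{\ell<d}(d-\ell)\sum_j\mathrm{Re}\big(\alpha_i\bar\alpha_jK_\ell(w_i,w_j)\big).\tag{5.6}$$
Let $A_0=\Gamma n^{-4}/m$ and $\alpha_0=A_0/W^d$. Consider a time at which $|w_i|\le2W$.

Suppose first that $|\alpha_i|\ge\alpha_0$, so that $A_i=\Omega(A_0)$. Since $a_{d-1}\neq0$, the terms of (5.6) with $j=i$ contribute $\Omega(A_i^2/W^2)$. By Lemma 5.1, the others contribute in absolute value
$$\tilde O\big(A_i\,m\Gamma\delta^{d-1}/W^2\big)=\tilde O\big(n^{-1.9}A_iA_0/W^2\big).$$
Hence (5.6) is nonnegative.

Suppose instead that $|\alpha_i|\le\alpha_0$. Then $A_i\lesssim\Lambda_i/n$ by (5.4). Using (5.1) and (5.3),
$$\tfrac12\tfrac d{dt}|w_i|^2=\mathrm{Re}(\alpha_i\,w_i\cdot\nabla B)\ge A_i\big(\Lambda_i-O(A_i)\big)\ge0.$$

Thus $|w_i|^2-d\max(|\alpha_i|,\alpha_0)^2$ is nondecreasing whenever $|w_i|\le2W$. Both $|\alpha_i|$ and $\alpha_0$ are $o(1)$, and $|w_i(0)|=(1+o(1))W$. Therefore $|w_i|\ge(1-o(1))W$ at all times. This proves (b).

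### 5.3. Extension to discrete steps

In case (c), let $\Gamma_0=\Gamma n^{-5}/m$, and abbreviate $K=K(w,w)$. We prove by induction on the steps that every unit satisfies:

1. $\big||w|^2-1\big|\le1/d$;
2. the polygon through its iterates is admissible, up to positive scaling and a change of time;
3. $|\alpha-\chi\bar F/K|\le\chi\Gamma_0$ for some $\chi\in[0,1]$.

They hold initially with $\chi=0$. Assume they hold now. Then $K=\Theta(1)$ and $K\le3$. Theorem 4.1 gives $n^2\Gamma_0\lesssim|F|\lesssim\Gamma$ and $|\nabla F|\lesssim\Gamma$. Hence $|\alpha|=O(|F|)$ and $\|g\|\lesssim m\Gamma$. Lemma 5.1 gives $|E|+|\nabla E|\lesssim n^{-0.9}\Gamma_0$. In particular, (5.1) and (5.3) hold.

The next step moves $w$ by $\tilde O(\lambda\Gamma^2)$. The functions $F$, $\nabla F$ and $\bar F/K$ are $O(1)$-Lipschitz near the unit sphere, so they also change by $\tilde O(\lambda\Gamma^2)=o(\lambda\Gamma_0)$. Along the new segment, this adds $o(\eta)$ to the relative error of Section 5.1. So the second statement persists.

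The new output weight is $(1-\lambda K)\alpha+\lambda\overline{(F-E)}$. Put $\chi_+=(1-\lambda K)\chi+\lambda K$. The new error in the third statement is at most
$$(1-\lambda K)\chi\Gamma_0+\lambda|E|+o(\lambda\Gamma_0)\le\chi_+\Gamma_0,$$
so that statement persists too.

For the first statement, let $v$ be the update of the whole parameter vector. Along this step, the loss has initial derivative $-2|v|^2/\lambda$ and second derivative
$$2\|g'\|^2-2\,\mathrm{Re}\langle g'',f-g\rangle.$$
We have $\|g'\|^2\le(3+o(1))m|v|^2$. The inner product is $o(|v|^2)$, because each of its terms contains a factor $\alpha_i$ or $\nabla B(w_i)$, and both are $o(1)$. Since $\lambda\le1/(4m)$, the loss falls by at least $|v|^2$.

Summing over all steps so far gives $\sum|v|^2\le1-L\le2\|g\|=o(1)$. In each step, the first-order changes in $|w|^2-d|\alpha|^2$ cancel, so this quantity changes by at most $d|v|^2$. Hence $|w|^2=1+o(1)$. This completes the induction and the proof of Theorem 3.1. □

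## 6. How Many Hidden Units Suffice?

In this section we check that the failure above is a matter of width, and discuss the case that remains. The following is the argument of Andoni et al. (2014b), adapted to $z^d$.

**Proposition 6.1.** *Let $\phi=z^d/\sqrt{d!}$, use the complex initialization with $\sigma=1/\sqrt n$, and let $m\ge n^{2d}$. With high probability, gradient flow converges to zero loss for every unit-norm $f$ in the span of $\{H_J:|J|=d\}$.*

*Proof.* Let $\Psi$ have columns $\phi^{w_i}$. Initially the monomials $w^J$ are orthogonal with variance $n^{-d}$, and the columns have norm at most one. The matrix Chernoff bound (Tropp, 2012) gives $\Psi\Psi^*\succeq\Omega(mn^{-d})I$ with high probability.

This remains true while every $w_i$ is within a small constant times $n^{-d/2}$ of its initial value. During that time, $\|f-g\|\le e^{-\Omega(mn^{-d}t)}$. Integrating (2.2) gives $|\alpha_i|=O(n^d/m)$, and then
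$$|w_i-w_i(0)|=O(n^{2d}/m^2)=o(n^{-d/2}).$$
So the bound on $\Psi$ persists, and the loss tends to zero. □

The lower bound also extends to the truncated exponential at the original scale if the initialization is symmetrized.

**Corollary 6.2.** *In the setting of Theorem 3.1, let $\phi$ be any real polynomial of degree $d$, and let $\sigma>0$ be arbitrary. Draw $m\le n^{d/80-3}$ vectors from $\mathbb C(\sigma)^n$, and replace each $w$ by the $d+1$ units $\zeta w$ with $\zeta^{d+1}=1$. With probability at least $1-1/n$, gradient flow keeps $\|g\|\le n^{-d/3}$ forever.*

*Proof.* Suppose the copies have parameters $(\zeta^{-d}\alpha,\zeta w)$. Their sum is $(d+1)\alpha$ times the degree-$d$ part of $\phi^w$. Then $B$ is homogeneous of degree $d$, and (2.2) preserves this form of the parameters. The pairs $((d+1)\alpha,w)$ follow a schedule for the activation $a_dz^d$, with rates $d+1$ and $1/(d+1)$. Apply case (a). □

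We have not settled the question for $e^z$, or for its truncation with independent weights of scale exactly $1/\sqrt n$. There the low-degree parts of different units interact strongly, and Lemma 5.1 fails. Our results also do not cover large steps, added noise, or specially designed initializations. Finally, our constants require a large degree, so they do not conflict with the quadratic and cubic experiments of Andoni et al. (2014b).
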